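# Extremal convergence rates for the Lanczos method applied to the Laplacian on smooth convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the shape of a domain affects the Lanczos approximation of its smallest Dirichlet eigenvalue, computed by inverse iteration from a constant initial function. On a ball the relative error after $k$ steps behaves essentially like $(q/k)^{4k}$, as for an ordinary differential operator. It is shown that the ball has a strictly smaller $q$ than any other smooth convex domain of the same dimension, and that such a domain admits no finite $q$ unless it has constant width. In the plane it must be a disc. The same arguments settle, for smooth convex plane domains, a problem of Steinerberger and Venkatraman on eigenfunctions with nonzero mean.

## 1. Introduction

The Lanczos method, applied to the inverse of an elliptic operator, approximates the smallest eigenvalue at the price of one boundary value problem per step. Hanke [5] proved that the error is $O((q/k)^{2sk})$ if the eigenvalues of the inverse decay like $n^{-s}$. He also found the exact asymptotics, with $s=2$, for the operator $-u''$ on $(0,1)$ and the initial function $y(t)=t$. Other sharp results, such as those of Kuijlaars [8] and Li [9], likewise start from prescribed spectral data.

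For a partial differential operator these data are not available. Let $L=-\Delta$ with Dirichlet conditions on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, and let the initial function be $y\equiv1$, as in the two-dimensional experiment of [5]. Weyl's law suggests $s=2/d$. However, the substitution $u=tw$ turns Hanke's model problem into precisely this problem for the unit ball of $\mathbb R^3$, so that there $s=2$ rather than $2/3$. *Which other domains have this one-dimensional rate, and can any domain do better?*

Let $\lambda_1$ be the largest eigenvalue of $L^{-1}$ and $\lambda_{1,k}$ its $k$th Lanczos approximation. Define the scale invariant numbers $q_k$ by

$$\frac{\lambda_1-\lambda_{1,k}}{\lambda_1}=\Big(\frac{q_k}{k}\Big)^{4k}.\tag{1.1}$$

Section 2 shows that $q_k$ stays away from zero on every bounded domain. On a ball, $q_k\to ej_d/4$, where $j_d$ is the first positive zero of the Bessel function $J_{d/2-1}$ (Section 3). The main results concern convex domains with smooth, i.e., $C^\infty$, boundary. For these it is proved in Section 4 that $\liminf q_k>ej_d/4$ unless $\Omega$ is a ball, and that $q_k\to\infty$ unless $\Omega$ has constant width. Section 5 completes the classification in the plane: *on every smooth convex plane domain other than a disc, $q_k\to\infty$.*

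The iteration only sees eigenvalues having an eigenfunction with nonzero mean. These also govern the exit time moments of Brownian motion, cf. [10, 3]. Steinerberger and Venkatraman [11] showed that on a smooth domain at least $cn^{1/d}/\sqrt{\log n}$ of the first $n$ eigenfunctions have nonzero mean; for generic domains see Boulard [2]. They asked whether a domain with only $O(n^{1/d})$ such eigenfunctions has to be a ball or an annulus. The results below give an affirmative answer for smooth convex plane domains, and for smooth, centrally symmetric convex domains in every dimension.

Nonconvex domains are not classified, and for $d\ge3$ it is left open whether $q_k$ can be bounded on a body of constant width other than a ball. Exact arithmetic is assumed throughout.

## 2. A general lower bound

Let $K=L^{-1}$. An eigenvalue of $L$ will be called *active* if its eigenspace is not orthogonal to $y\equiv1$. Denote the distinct active eigenvalues by $\mu_1<\mu_2<\cdots$, and the number of those not exceeding $\mu$ by $N(\mu)$. Then
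$$y=\sum_n\eta_nx_n,\qquad Lx_n=\mu_nx_n,\qquad \|x_n\|=1,\qquad\eta_n>0,$$
with norms taken in $\mathcal L^2(\Omega)$. The ground state is positive, so $\lambda_1=1/\mu_1$. The sum is infinite, because $y\notin H_0^1(\Omega)$. The Ritz values $\lambda_{1,k}>\dots>\lambda_{k,k}$ of $K$ on the span of $y,Ky,\dots,K^{k-1}y$ lie in $(0,\lambda_1)$. The notation $a_k\simeq b_k$ means that $a_k/b_k\to1$.

For a real, even, integrable function $\phi$ put $\hat\phi(z)=\int\phi(t)\cos tz\,dt$. Then
$$\hat\phi(\sqrt L)y=\int\phi(t)\cos(t\sqrt L)y\,dt\tag{2.1}$$
is a time average of a solution of the wave equation. The first lemma connects the Lanczos error with such averages.

**Lemma 2.1.** *For $T>0$ and $k\ge1$ there is a real, even, integrable function, supported in $[-T,T]$, whose transform $E_k$ satisfies*
$$E_k(0)=\frac{(T/2)^{2k}}{(2k)!},\qquad \|E_k(\sqrt L)y\|^2\le|\Omega|\,\lambda_1^{2k-1}(\lambda_1-\lambda_{1,k}).$$

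*Proof.* Let $p(\lambda)=\prod_{j=2}^k(\lambda-\lambda_{j,k})$. Then $v=p(K)y$ is a Ritz vector for $\lambda_{1,k}$, and $\|v\|^2\le\lambda_1^{2k-2}|\Omega|$. The monic polynomial $\tilde p(\lambda)=(\lambda-\lambda_1)p(\lambda)$ satisfies
$$\|\tilde p(K)y\|^2\le\lambda_1\langle v,(\lambda_1-K)v\rangle=\lambda_1(\lambda_1-\lambda_{1,k})\|v\|^2 .$$
Put $E_k(z)=\tilde p(z^{-2})J_{2k}(Tz)$. Both assertions follow from the power series of $J_{2k}$ and from $|J_{2k}|\le1$ on $\mathbb R$. Each term $z^{-2j}J_{2k}(Tz)$ is a transform of the required kind: for $j=0$ by Bessel's integral [13], and for $1\le j\le k$ by the Paley–Wiener theorem. ∎

**Theorem 2.2.** *Let $\Omega$ be any bounded domain, and $\Omega_T=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>T\}$. Then, for all $T>0$ and $k\ge1$,*
$$\frac{\lambda_1-\lambda_{1,k}}{\lambda_1}\ge\frac{|\Omega_T|}{|\Omega|}\,\frac{(T\sqrt{\mu_1}/2)^{4k}}{((2k)!)^2}.\tag{2.2}$$
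*In particular, $\liminf q_k\ge eR\sqrt{\mu_1}/4$, where $R$ is the inradius.*

*Proof.* For $g\in C_0^\infty(\Omega_T)$ and $|t|\le T$ the wave $\cos(t\sqrt L)g$ has not reached the boundary, so its integral is independent of $t$. By duality, $\cos(t\sqrt L)y=1$ on $\Omega_T$. Hence $E_k(\sqrt L)y=E_k(0)$ on $\Omega_T$ by (2.1), and Lemma 2.1 yields (2.2). The last assertion follows from Stirling's formula. ∎

To get beyond the inradius the wave has to be followed through its reflections. Let $\mathcal E_T$ consist of the transforms of all real, even, smooth functions supported in $[-T,T]$. The time $T$ will be called *observable* if there are $C$ and $r\in\mathbb N$ with
$$\sup_{z\in\mathbb R}|E(z)|\le C\,\|L^rE(\sqrt L)y\|\qquad\text{for all }E\in\mathcal E_T.\tag{2.3}$$

**Lemma 2.3.** *If $T$ is observable, then*
$$\liminf_{k\to\infty}q_k\ge\frac{eT\sqrt{\mu_1}}4,\qquad\liminf_{\mu\to\infty}\frac{N(\mu)}{\sqrt\mu}\ge\frac T\pi .$$

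*Proof.* Fix $0<\delta<\min(1,T)$ and a nonnegative $\chi\in\mathcal E_\delta$ with $\chi(0)=1$. Take $E_k$ from Lemma 2.1 with $T-\delta$ in place of $T$. Then $\chi E_k\in\mathcal E_T$. Since $z^{2r}\chi(z)$ is bounded, (2.3) gives $E_k(0)\le C'\|E_k(\sqrt L)y\|$ with $C'$ independent of $k$. The first assertion follows from Stirling's formula and $\delta\to0$.

Suppose next that $n=N(Z^2)\le(T-\delta)(1-\delta)Z/\pi$ for a sequence $Z\to\infty$. Choose a nonzero real cosine polynomial
$$S(z)=\sum_{j=0}^nc_j\cos\frac{\pi jz}{(1-\delta)Z}$$
vanishing at $\sqrt{\mu_1},\dots,\sqrt{\mu_n}$. Normalize it so that $\max|S|=|S(z_0)|=1$, where $0\le z_0\le(1-\delta)Z$. The function
$$E(z)=S(z)\big(\chi(z-z_0)+\chi(z+z_0)\big)$$
belongs to $\mathcal E_T$, and $|E(z_0)|\ge1$. The right-hand side of (2.3) is at most $C|\Omega|^{1/2}\sup_{z>Z}z^{2r}|E(z)|$. This tends to zero, because $\chi$ decreases rapidly and $z\pm z_0\ge\delta z$ for $z>Z$. The contradiction proves the second assertion. ∎

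## 3. The ball

For the ball the constant in Theorem 2.2 is attained, as can be read off from Hanke's computation. Let the radius be one, and write $\nu=d/2$, $j=j_d$. Only radial eigenfunctions contribute to $y$, and the numbers $\sqrt{\mu_n}$ are the positive zeros of $J_{\nu-1}$. Rellich's identity $\int_{\partial\Omega}|\nabla x_n|^2=2\mu_n$ and the divergence theorem give $\eta_n^2=2|\partial\Omega|/\mu_n$.

Up to a constant factor these are the weights of the Lommel polynomials $h_{k,\nu}$. The Ritz values are therefore the zeros of $p_k(\lambda)=h_{2k,\nu}(\sqrt\lambda)$, cf. [5, Section 3]. Lemmas 3.1 and 3.2 of [5], together with $J_{\nu-2}(j)=-J_\nu(j)$, state that $\lambda_1-\lambda_{1,k}\simeq p_k(\lambda_1)/p_k'(\lambda_1)$ and
$$h_{k,\nu}(1/j)\simeq\frac{(j/2)^{k+\nu}}{J_\nu(j)\,\Gamma(k+\nu+1)},\qquad h_{k,\nu}'(1/j)\simeq j^2J_\nu(j)\,\Gamma(k+\nu)\,(2/j)^{k+\nu-1}.$$
Consequently,
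$$\frac{\lambda_1-\lambda_{1,k}}{\lambda_1}\simeq\frac{(j/2)^{4k+d-2}}{J_\nu(j)^2\,\Gamma(2k+\nu)\,\Gamma(2k+\nu+1)},\qquad q_k\to\frac{ej_d}4.\tag{3.1}$$
For $d=3$ this is Theorem 3.3 of [5].

## 4. Convex domains

From now on $\partial\Omega$ is smooth. A *normal ray* is a billiard trajectory of unit speed which leaves the boundary perpendicularly at time zero.

The following standard facts on a solution $W$ of the wave equation in $\mathbb R\times\Omega$ with locally finite energy will be used, cf. [6, Section 24.2] or [12, Chapter IX]. In the interior, the wave front set $\operatorname{WF}(W)$ is invariant under the bicharacteristic flow. At a hyperbolic boundary covector, i.e., at a transversal reflection, any two of the following statements imply the third:

- the incoming bicharacteristic is disjoint from $\operatorname{WF}(W)$;
- the outgoing bicharacteristic is disjoint from $\operatorname{WF}(W)$;
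- the covector is not in the wave front set of the Dirichlet trace of $W$.

The passage from these facts to an inequality follows the compactness and uniqueness argument of Bardos, Lebeau and Rauch [1].

**Lemma 4.1.** *Assume that some normal ray meets the boundary only finitely often during $(0,2T]$, always transversally and never perpendicularly. Then $T$ is observable.*

*Proof.* Let $\mathcal F$ consist of the real, even $\phi\in C^2(\mathbb R)$ supported in $[-T,T]$ for which $\hat\phi(\sqrt L)y$ is in the domain of every power of $L$. For $\phi\in\mathcal F$ the function
$$W(t)=\phi(t)y-\int_{-\infty}^t\phi''(t')\,L^{-1/2}\sin\big((t-t')\sqrt L\big)y\,dt'$$
solves the wave equation and has Dirichlet trace $\phi(t)$. It vanishes for $t<-T$. For $t>T$ it equals $\sqrt L\sin(t\sqrt L)\hat\phi(\sqrt L)y$ and is smooth. The wave front set of the trace is
$$\{(t,x;\tau,0):\ (t,\tau)\in\operatorname{WF}(\phi),\ x\in\partial\Omega\},$$
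and thus contains only covectors of perpendicular incidence.

Let $x_0$ be the initial point of the given ray, and let $|t_0|\le T$, $\tau\ne0$. The two broken bicharacteristics issuing from $(t_0,x_0;\tau,0)$ follow this ray, one forward and one backward in time. Both reach the region $|t|>T$ after finitely many reflections, all of them transversal and oblique. Hence both are disjoint from $\operatorname{WF}(W)$, and so $(t_0,\tau)\notin\operatorname{WF}(\phi)$. This proves $\mathcal F\subset C^\infty$.

With the norms $\|\phi\|_{C^2}+\|L^r\hat\phi(\sqrt L)y\|$, $r\in\mathbb N$, the space $\mathcal F$ is a Fréchet space. By the closed graph theorem there are $C$ and $r$ such that
$$\|\phi\|_{C^3}\le C\big(\|\phi\|_{C^2}+\|L^r\hat\phi(\sqrt L)y\|\big),\qquad\phi\in\mathcal F.\tag{4.1}$$
By the Arzelà–Ascoli theorem the subspace $\mathcal N=\{\phi\in\mathcal F:\hat\phi(\sqrt L)y=0\}$ has finite dimension. It is invariant under $\phi\mapsto\phi''$, so its elements solve a differential equation with constant coefficients. As they have compact support, $\mathcal N=\{0\}$.

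If there were $\phi_n\in\mathcal F$ with $\|\phi_n\|_{C^2}=1$ and $\|L^r\hat\phi_n(\sqrt L)y\|\to0$, then by (4.1) a subsequence would converge in $C^2$ to a nonzero element of $\mathcal N$. Hence $\|\phi\|_{C^2}\le C'\|L^r\hat\phi(\sqrt L)y\|$ on $\mathcal F$, which implies (2.3). ∎

Suitable rays can be found next to a diameter.

**Lemma 4.2.** *If $\Omega$ is smooth and convex, but not of constant width, then the assumption of Lemma 4.1 holds for every $T$.*

*Proof.* Let $D$ be the diameter of $\Omega$, and let $\Sigma\subset\partial\Omega$ be the closed, nonempty set of endpoints of chords of length $D$. Such chords are perpendicular to the boundary at both ends. If $\Sigma=\partial\Omega$, then $\Omega$ has width $D$ in every direction, which is excluded. Since $\partial\Omega$ is connected, some $x^*\in\Sigma$ is therefore not a relative interior point of $\Sigma$.

Fix an integer $m>4T/D$ and let $n=m!$. The normal ray from $x^*$ runs back and forth along a diameter. Hence, for $x_0$ in a small connected neighbourhood $U\subset\partial\Omega$ of $x^*$, the first $n$ chords of the normal ray from $x_0$ are transversal and longer than $D/2$. Their endpoints $x_1,\dots,x_n$ depend smoothly on $x_0$.

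Suppose that each of these rays is perpendicular to the boundary at some $x_j$ with $1\le j\le m$. It then retraces its path, and is perpendicular at $x_{2j},x_{3j},\dots$, in particular at $x_n$. In the differential of the length $\sum_{j=1}^n|x_j-x_{j-1}|$, the contributions of the intermediate points cancel by the law of reflection. Those of $x_0$ and $x_n$ vanish by perpendicularity. The length is thus constant on $U$ and equal to $nD$. Every chord must then have length $D$, so that $U\subset\Sigma$, a contradiction.

Consequently one of the rays is oblique at all of $x_1,\dots,x_m$, and it reaches $x_m$ later than $2T$. ∎

**Theorem 4.3.** *Let $\Omega\subset\mathbb R^d$ be a bounded, smooth, convex domain with diameter $D$. Then*
$$\liminf_{k\to\infty}q_k\ge\frac{eD\sqrt{\mu_1}}8\ge\frac{ej_d}4,$$
*and the second inequality is strict unless $\Omega$ is a ball. If $\Omega$ is not of constant width, then*
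$$q_k\to\infty\quad(k\to\infty),\qquad N(\mu)/\sqrt\mu\to\infty\quad(\mu\to\infty).\tag{4.2}$$

*Proof.* A normal ray along a diameter does not meet the boundary during $(0,D)$. Every $T<D/2$ is therefore observable, and Lemma 2.3 gives the first inequality. By the isodiametric inequality the volume of $\Omega$ is at most that of a ball of radius $D/2$, and strictly less unless $\Omega$ is such a ball. The Faber–Krahn inequality then yields $\sqrt{\mu_1}\ge2j_d/D$, strictly unless $\Omega$ is a ball. Finally, (4.2) follows from Lemmas 4.2, 4.1 and 2.3. ∎

A centrally symmetric body of constant width is a ball. Thus (4.2) holds for all other smooth, centrally symmetric convex domains.

## 5. Plane domains of constant width

In a domain of constant width every normal ray returns perpendicularly after one chord, exactly as in a disc. The difference only shows in a term of lower order. As with the eigenvalue clusters of Weinstein [14], this term is described by an operator on the space of periodic rays. For another spectral effect of these rays see [4].

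Let $\Omega\subset\mathbb R^2$ be smooth, convex and of constant width one. At each boundary point it is touched by a unit disc containing it, so the curvature is positive. The boundary can therefore be parametrized by its outer normal $\omega(\theta)=(\cos\theta,\sin\theta)$ as $x(\theta)=h\omega+h'\omega'$, with a smooth support function $h$. The radius of curvature is $\rho=h+h''$. Writing $(\tau a)(\theta)=a(\theta+\pi)$, one has
$$\tau h=1-h,\qquad\tau\rho=1-\rho,\qquad0<\rho<1.$$
Define
$$Qa=\Big(\frac{a'}\rho\Big)'+\Big(\frac{5\rho'^2}{12\rho^3}-\frac{\rho''}{4\rho^2}+\frac1{4\rho}\Big)a,\qquad\tilde Q=\tau Q\tau,\qquad P=Q+\tilde Q.\tag{5.1}$$
Thus $\tilde Q$ arises from $Q$ on replacing $\rho$ by $1-\rho$. The periodic Sturm–Liouville operator $P$ is selfadjoint and commutes with $\tau$. It has an orthonormal basis of smooth real eigenfunctions $\psi$ with
$$P\psi=\gamma\psi,\qquad\tau\psi=\sigma\psi,\qquad\sigma=\pm1.\tag{5.2}$$
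Each of them that is not orthogonal to $\sqrt\rho$ produces a sequence of active eigenvalues.

**Lemma 5.1.** *Let $\psi$ satisfy (5.2) and $\int_0^{2\pi}\psi\sqrt\rho\,d\theta\ne0$. Put $\xi_n=2\pi n-\sigma\pi/2$, and let $\delta>0$. Then there is $c>0$ such that, for all large $n$,*
$$\sum_{l:\ |\mu_l-\xi_n^2-\gamma|\le\delta}\eta_l^2\ \ge\ c\,n^{-3}.$$

*Proof.* Let $z=(\xi_n^2+\gamma)^{1/2}$, $\psi_1=\frac14(\tilde Q-Q)\psi$ and $a=\psi+\mathrm i\psi_1/z$. The function
$$v(x)=e^{-\mathrm i\pi/4}\sqrt{\frac z{2\pi}}\int_0^{2\pi}e^{\mathrm iz(h(\theta)-x\cdot\omega(\theta))}a(\theta)\,d\theta$$
satisfies $(\Delta+z^2)v=0$ and $\|v\|=O(z^{1/2})$.

At a boundary point $x(\vartheta)$ the phase is $f(\theta)=h(\theta)-x(\vartheta)\cdot\omega(\theta)$. It is stationary precisely when $x(\vartheta)$ lies on the normal through $x(\theta)$, i.e., for $\theta=\vartheta$ and $\theta=\vartheta+\pi$. Since $f''+f=\rho$, one has at $\theta=\vartheta$
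$$f=f'=0,\qquad f''=\rho,\qquad f'''=\rho',\qquad f''''=\rho''-\rho .$$
The first correction in the method of stationary phase [6, Section 7.7] is $\mathrm i/z$ times
$$\frac{a''}{2f''}-\frac{a'f'''}{2(f'')^2}+\Big(\frac{5(f''')^2}{24(f'')^3}-\frac{f''''}{8(f'')^2}\Big)a=\frac12Qa.$$
The second stationary point is treated by means of $\tau f=1-f$. The result is
$$v(x(\vartheta))=\rho^{-1/2}\Big\{\Big(1+\frac{\mathrm i}{2z}Q\Big)a-\mathrm ie^{\mathrm iz}\Big(1-\frac{\mathrm i}{2z}Q\Big)\tau a\Big\}+O(z^{-2}).$$
This expansion may be differentiated in $\vartheta$, because the critical values $0$ and $1$ do not depend on $\vartheta$. Now $\mathrm ie^{\mathrm iz}=\sigma(1+\frac{\mathrm i\gamma}{2z})+O(z^{-2})$ and $\tau\psi_1=-\sigma\psi_1$. Up to $O(z^{-2})$ the term in braces is therefore
$$\frac{\mathrm i}z\Big(2\psi_1+Q\psi-\frac\gamma2\psi\Big)=0 .$$
Hence the trace of $v$ is $O(z^{-2})$ in $C^2(\partial\Omega)$.

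For the outer normal derivative the amplitude is multiplied by $-\mathrm iz\cos(\theta-\vartheta)$, and the same method gives the value $-2\mathrm iz\rho^{-1/2}\psi+O(1)$. Since arc length is $\rho\,d\vartheta$, the divergence theorem yields
$$\int_\Omega v\,dx=\frac{2\mathrm i}z\int_0^{2\pi}\psi\sqrt\rho\,d\vartheta+O(z^{-2}).$$

Let $g(x)=\operatorname{dist}(x,\partial\Omega)$. Extend the trace of $v$ to a function $B$ with $\|B\|_{C^2}=O(z^{-2})$, supported in a fixed collar where $g$ is smooth. As $|\nabla g|=1$, one has $(\Delta+z^2)(e^{\mathrm izg}B)=O(z^{-1})$. Thus $V=v-e^{\mathrm izg}B$ is in the domain of $L$, and for large $n$
$$\|V\|=O(z^{1/2}),\qquad\|(L-z^2)V\|=O(z^{-1}),\qquad|\langle V,y\rangle|\ge c_1/z$$
with $c_1>0$. Let $y_n$ be the part of $y$ belonging to the eigenvalues with $|\mu_l-z^2|\le\delta$. By dominated convergence,
$$|\langle V,y-y_n\rangle|\le\|(L-z^2)V\|\Big(\sum_{|\mu_l-z^2|>\delta}\frac{\eta_l^2}{(\mu_l-z^2)^2}\Big)^{1/2}=o(z^{-1}).$$
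Hence $\|V\|\,\|y_n\|\ge c_1/(2z)$ for large $n$, and the assertion follows. ∎

For a disc, $\sqrt\rho$ is itself an eigenfunction of $P$. It will now be shown that in all other cases its expansion is infinite. A finite expansion would impose two differential equations on $\rho$. These are first studied in their limiting form for $\rho\to0$.

Consider the polynomial ring $\mathcal A=\mathbb C[\epsilon,u_1,u_2,\dots]$, graded by $\deg\epsilon=2$, $\deg u_i=i$, with the derivation $\partial\epsilon=0$, $\partial u_i=u_{i+1}$. Write $u=u_1$ and
$$\mathcal D_\alpha=(\partial+(\alpha-1)u)(\partial+\alpha u)+\frac{u^2}6-\frac{u_2}4+\frac\epsilon4 .$$
The connection with (5.1) is that
$$Q(\rho^\alpha f)=\rho^{\alpha-1}\mathcal D_\alpha f\qquad\text{for }u=\rho'/\rho,\quad\epsilon=1.\tag{5.3}$$
Define homogeneous polynomials of degree $2j$ by
$$F_0=G_0=1,\qquad F_{j+1}=\mathcal D_{1/2-j}F_j,\qquad G_{j+1}=\mathcal D_{-j}G_j .$$

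**Lemma 5.2.** *For every $m\ge1$ there is an $M$ such that the polynomials $\partial^iF_m$ and $\partial^iG_m$, $0\le i\le M$, in the variables $\epsilon,u_1,\dots,u_{2m+M}$ have no common complex zero except the origin.*

*Proof.* Let $I$ be the ideal generated by all $\partial^iF_m$ and $\partial^iG_m$, $i\ge0$. One has
$$\partial^iG_m=-\tfrac14u_{2m+i}+\text{a polynomial in }\epsilon,u_1,\dots,u_{2m+i-1},\tag{5.4}$$
so $\mathcal A/I$ is a finitely generated algebra. It suffices to show that $I$ has finite codimension. Indeed, powers of $\epsilon,u_1,\dots,u_{2m-1}$ are then combinations of finitely many generators, and (5.4) takes care of the remaining variables.

Suppose that the codimension is infinite. Since $\mathcal A/I$ is Noetherian, there is a maximal element $J$ among the homogeneous, $\partial$-invariant ideals of infinite codimension containing $I$. The minimal primes over $J$ are homogeneous and, in characteristic zero, $\partial$-invariant, cf. [7]. One of them has infinite codimension, so $J$ is prime. Thus $\mathcal O=\mathcal A/J=\bigoplus\mathcal O_n$ is an integral domain in which every nonzero homogeneous, $\partial$-invariant ideal contains $\mathcal O_n$ for all large $n$. In $\mathcal O$ one has $u\ne0$, since otherwise all $u_i$ and $G_m=(\epsilon/4)^m$ would vanish, leaving $\mathcal O=\mathbb C$.

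Let $j,l<m$ be the last indices with $F_j\ne0$ and $G_l\ne0$ in $\mathcal O$. Put $\alpha=\frac12-j$, $\beta=-l$, and form the Wronskian
$$H=G_l(\partial+\alpha u)F_j-F_j(\partial+\beta u)G_l .$$
It satisfies
$$(\partial+(\alpha+\beta-1)u)H=G_l\mathcal D_\alpha F_j-F_j\mathcal D_\beta G_l=0 .$$
Let $w=H$ if $H\ne0$, and $w=F_j/G_l$ otherwise. In both cases $w$ is a nonzero homogeneous element of the quotient field, and $\partial w=cuw$ with $c\in\frac12+\mathbb Z$. In particular, $w\notin\mathbb C$. Passing to $1/w$ if necessary, one may assume that $w$ has degree $-p\le0$.

The ideal $\{A\in\mathcal O:Aw\in\mathcal O\}$ is nonzero and homogeneous. It is $\partial$-invariant, since $(\partial A)w=\partial(Aw)-cuAw$. Hence $w\,\mathcal O_n\subset\mathcal O_{n-p}$ for large $n$. An element of the quotient field which maps some $\mathcal O_n$ into itself has an eigenvector there, and so belongs to $\mathbb C$. It follows that $p>0$, and therefore the dimensions of the $\mathcal O_n$ are bounded. Multiplication by $u$ is injective, so $\mathcal O_{n+1}=u\,\mathcal O_n$ for large $n$. The eigenvector argument now applies to $u_2/u^2$ and $\epsilon/u^2$, and gives
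$$u_2=\kappa u^2,\qquad\epsilon=\epsilon_0u^2,\qquad\kappa,\epsilon_0\in\mathbb C .$$
Moreover, $\kappa\epsilon_0=0$ because $\partial\epsilon=0$.

Consequently $\mathcal D_{\alpha'}u^n=\Phi(\alpha'+n\kappa)u^{n+2}$ for all $\alpha'$ and $n$, where
$$\Phi(X)=X(X-1+\kappa)+\frac16-\frac\kappa4+\frac{\epsilon_0}4 .$$
So $F_j$ and $G_l$ are nonzero multiples of $u^{2j}$ and $u^{2l}$. As $F_{j+1}=G_{l+1}=0$, both
$$X_1=\tfrac12+j(2\kappa-1)\qquad\text{and}\qquad X_2=l(2\kappa-1)$$
are zeros of $\Phi$.

If $X_1\ne X_2$, then $X_1+X_2=1-\kappa$, i.e., $(j+l+\frac12)(2\kappa-1)=0$. This gives $\kappa=\frac12$, $\epsilon_0=0$ and $\Phi(X_2)=\frac1{24}$, a contradiction. If $X_1=X_2$, then $l\ne j$ and $\kappa=\frac12+\frac1{4(l-j)}\ne0$. Again $\epsilon_0=0$, and
$$16(l-j)^2\,\Phi(X_2)=4jl+j+l+\tfrac23(l-j)^2>0 ,$$
which is also a contradiction. ∎

**Lemma 5.3.** *If $\sqrt\rho$ is a finite linear combination of eigenfunctions of $P$, then $\rho$ is constant.*

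*Proof.* There is a monic polynomial $p$ of degree $m\ge1$ with $p(P)\sqrt\rho=0$. Applying $\tau$ gives $p(P)\sqrt{1-\rho}=0$. Let $u=\rho'/\rho$, $u_i=u^{(i-1)}$ and $b=\rho/(1-\rho)$, so that
$$\rho'=\rho u,\qquad b'=b(1+b)u,\qquad\frac{(1-\rho)'}{1-\rho}=-bu,\qquad\frac1{1-\rho}=\frac b\rho .$$
Regard $\rho$ and $b$ as additional indeterminates of degree zero, extend $\partial$ by the first two formulas, and set $\epsilon=1$. Then $\partial$ raises the degree by at most one and preserves the ideal $(\rho,b)$. By (5.3) and the last two formulas, every polynomial $f$ satisfies
$$P\big(\rho^\alpha(1-\rho)^\beta f\big)=\rho^{\alpha-1}(1-\rho)^\beta f^*$$
with a polynomial $f^*$ such that $\deg f^*\le\deg f+2$ and $f^*\equiv\mathcal D_\alpha f$ modulo $(\rho,b)$. Hence
$$p(P)\sqrt\rho=\rho^{1/2-m}F^*,\qquad p(P)\sqrt{1-\rho}=\rho^{-m}\sqrt{1-\rho}\;G^*,$$
where $\partial^iF^*$ and $\partial^iG^*$ have degree at most $2m+i$ and are congruent to $\partial^iF_m$ and $\partial^iG_m$ modulo $(\rho,b)$.

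Take $M$ from Lemma 5.2. Consider the complex algebraic set of all $(\rho,b,u_1,\dots,u_{2m+M})$ with
$$b(1-\rho)=\rho,\qquad\partial^iF^*=\partial^iG^*=0,\quad0\le i\le M.\tag{5.5}$$
It contains the values of these functions at every $\theta$. If $\rho$ is not constant, the projection of this set onto the first coordinate is infinite. By Chevalley's theorem the projection is constructible, and so omits only finitely many points of $\mathbb C$. Thus there is a sequence of solutions of (5.5) with $\rho\to0$, and hence $b\to0$.

For each of them let $\Lambda=\max(1,\max_i|u_i|^{1/i})$. The vectors
$$(\Lambda^{-2},\,u_1\Lambda^{-1},\,\dots,\,u_{2m+M}\Lambda^{-2m-M})$$
have maximum norm one, so a subsequence has a nonzero limit. Divide $\partial^iF^*$ and $\partial^iG^*$ by $\Lambda^{2m+i}$. The terms containing $\rho$ or $b$ tend to zero. By homogeneity the others are $\partial^iF_m$ and $\partial^iG_m$, evaluated at the rescaled vector. The limit is therefore a nonzero common zero of these polynomials, contrary to Lemma 5.2. ∎

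The classification in the plane can now be completed.

**Theorem 5.4.** *Let $\Omega\subset\mathbb R^2$ be a bounded, smooth, convex domain. If $\Omega$ is a disc, then $q_k\to ej_2/4=1.634\ldots$ and $N(\mu)=O(\sqrt\mu)$. Otherwise $q_k\to\infty$ and $N(\mu)/\sqrt\mu\to\infty$.*

*Proof.* In view of Section 3 and Theorem 4.3 it may be assumed, after scaling, that $\Omega$ has constant width one and that $\rho$ is not constant. By Lemma 2.3 it has to be shown that every $T>0$ is observable.

Fix an integer $m>\max(1,2\pi T)$. By Lemma 5.3 there are $m$ eigenfunctions (5.2), none of them orthogonal to $\sqrt\rho$, with the same $\sigma$ and distinct eigenvalues $\gamma_1,\dots,\gamma_m$. Let $\delta=\frac13\min_{i\ne j}|\gamma_i-\gamma_j|$. By Lemma 5.1 there are $n_0$ and $C$ with the following property. For any $E\in\mathcal E_T$ and $r\in\mathbb N$, each interval
$$|\mu-\xi_n^2-\gamma_j|\le\delta,\qquad n\ge n_0,\quad1\le j\le m,$$
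contains an active eigenvalue $\zeta^2$, $\zeta>0$, with
$$|E(\zeta)|\le C\,\zeta^{3/2-2r}\,\|L^rE(\sqrt L)y\| .\tag{5.6}$$
Select one such node $\zeta$ for each interval. If $n_0$ is large, then the nodes exceed one, $m$ of them lie within distance one of each $\xi_n$, $n\ge n_0$, and the squares of distinct nodes differ by at least $\delta$.

For $z\ge0$ let $\zeta_1<\zeta_2<\cdots$ be the nodes in $[z,\infty)$. Then $\zeta_i-z\le c_0+2\pi i/m$, with $c_0$ independent of $z$, $E$ and $r$. As $2\pi T/m<1$, one can fix $r$ such that
$$\prod_{i=1}^r\frac{T(c_0+2\pi i/m)}i\le\frac12 .$$
Interpolate $E$ at $\zeta_1,\dots,\zeta_r$. By Bernstein's inequality $\sup|E^{(r)}|\le T^r\sup|E|$, the interpolation error at $z$ is at most $\frac12\sup|E|$. By the separation of the nodes, the Lagrange basis polynomials are $O((1+z)^{r-1})$ at $z$. Together with (5.6) this yields
$$|E(z)|\le C'(1+z)^{1/2-r}\,\|L^rE(\sqrt L)y\|+\tfrac12\sup|E|,$$
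with $C'$ independent of $z$ and $E$. Taking the supremum over $z\ge0$ gives (2.3). ∎

Every orthonormal eigenbasis of $L$ contains, for each active eigenvalue, a function with nonzero mean. By Weyl's law, (4.2) therefore implies that the number of such functions among the first $n$, divided by $n^{1/d}$, tends to infinity. This answers the question of [11] in the cases stated in the introduction.

## 6. Examples

For an ellipsoid that is not a ball, Theorem 4.3 gives $q_k\to\infty$, however small the eccentricity. The plane domains with support function
$$h(\theta)=\tfrac12+\varepsilon\cos3\theta,\qquad0<\varepsilon<\tfrac1{16},$$
are analytic, have constant width, and approach a disc as $\varepsilon\to0$. All their normal rays are periodic, so Lemma 4.1 covers only $T<1/2$. Nevertheless $q_k\to\infty$ by Theorem 5.4. These statements are asymptotic, and the proofs provide no rate for the growth of $q_k$.

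Finally, convexity cannot simply be omitted. On an annulus or a spherical shell the projection of $y$ onto each eigenspace is radial, so that $1/\mu_n=O(n^{-2})$. The proof of [5, Theorem 2.1] uses only this upper bound, and shows that $q_k$ is bounded there.
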